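# TURNPIKE TABLES FOR INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix the costs and the activities of an integer program with $m$ equations, non-negative variables, and matrix entries bounded by $\Delta$ in absolute value. For fixed $m$, Gomory's theory solves the steady-state right hand sides from a table of $O(\Delta^m)$ entries, each a basis and a correction. We determine, asymptotically in $m$, the exponent needed when the transient right hand sides are included. The worst-case size is essentially the square of Gomory's. For fixed $m$, a complete table with $O(\Delta^{2m}(\log\Delta)^{5m/2})$ entries always exists. Conversely, for $\Delta\ge m$ and costs of unrestricted size, there are problems whose optimal value cannot be described by fewer than $\Delta^{(2-\varepsilon_m)m}$ affine functions, where $\varepsilon_m\to0$ as $m\to\infty$. The upper bound depends on using bases that are never optimal in the linear program. With optimal bases alone, the exponent is of order $m^2$.

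## INTRODUCTION

We ask how long an explicit solution of the integer programming (IP) problem must be if it is to hold for every right hand side. The problem is

$$\text{minimize } cw\quad\text{subject to } Aw=b,\quad w\text{ non-negative integer.}\tag{1}$$

Here $A$ is an $m\times n$ integer matrix of rank $m$, with columns $a_j$ and with entries at most $\Delta$ in absolute value, and $c$ is an integer vector. We assume throughout that $\pi A\le c$ for some $\pi$, so that every feasible $b$ has a finite optimal value $F(b)$. For $\ell\neq0$ this value satisfies

$$F(\ell)=\min_j\{c_j+F(\ell-a_j)\},\qquad F(0)=0.\tag{2}$$

We write $B$ both for a basis and for its set of column indices, and call $B$ *optimal* if $c_BB^{-1}A\le c$. A *correction* for $B$ is a non-negative integer $n$-vector $x$ that vanishes on $B$. The *entry* $(B,x)$ *serves* $b$ if giving the basic variables the values

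$$y=B^{-1}(b-Ax)\tag{3}$$

completes $x$ to an optimal solution of (1). A list of entries is a *complete table* if every feasible $b$ is served by one of them. Given such a table, one solves (1) by evaluating (3) for each entry and keeping the cheapest feasible result.

The starting point is the asymptotic theorem of [6].

**LEMMA 1:** (Gomory) For each optimal basis $B$ there are numbers $t_i$ and at most $|\det B|$ entries $(B,x)$ which together serve every feasible $b$ with $(B^{-1}b)_i\ge t_i$, $i=1,\dots,m$.

Shapiro [9] calls these problems *steady-state*. To count their entries, put

$$P=\operatorname{conv}\{0,a_1,\dots,a_n\},\qquad V=m!\operatorname{vol}(P)\le m!\,(2\Delta)^m .$$

Triangulate the cone of $A$ by optimal bases. The simplices $\operatorname{conv}(0,B)$ lie in $P$ and have disjoint interiors. Hence at most $V$ entries suffice deep inside the cones of the triangulation.

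Shapiro's second turnpike theorem extends the steady-state behavior to problems in which some components of $B^{-1}b$ are small, or *transient*. It gives no bound on the amount of information needed for those components. Complete tables are known to exist; see Wolsey [12] and the standard pair decompositions of Hoşten and Thomas [7]. The proximity theorem of Eisenbrand and Weismantel [5] bounds the sum of a suitable correction by $m(2m\Delta+1)^m$. Keeping one correction for each basis and each value of $Ax$ then gives $(2m\Delta)^{O(m^2)}$ entries. To [10] obtained an exponent of the same order for the feasibility problem. In the other direction, the matrix $(\Delta I,I)$ with unit costs needs $\Delta^m$ entries.

We show that the true exponent is asymptotic to $2m$. The upper bound builds on two existing ideas. The first is that a part of a lexicographically least optimal solution is again such a solution. Deng, Mao and Zhong [2] use this to generate all knapsack solutions from short ones, and Dhar, Randolph and Węgrzycki [3] enumerate supports that suffice for all right hand sides with several equations; see also [4]. The second is the product inequality of Aliev, Averkov, Jones and Oertel [1]. We combine these by coding a solution through the binary lengths of its components. The matching lower bound is the principal contribution.

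Logarithms are to base 2, and $|w|$ denotes the sum of the components of a non-negative vector $w$.

## TABLE THEOREMS

Let $D$ be any integer upper bound on the absolute values of the $m\times m$ minors of $A$, and put

$$\lambda=1+\frac{\log D}{m}.$$

**TABLE THEOREM 1:** Problem (1) has a complete table with at most

$$VD\,(8\lambda)^{5m/2}$$

entries. Given $A$, $c$ and $D$, it can be constructed in time $(n+D)V(8\lambda)^{5m/2}$ times a polynomial in the length of the input.

One may take $D=V$, or $D=\lceil m^{m/2}\Delta^m\rceil$ by Hadamard's inequality. For fixed $m$, therefore, the table has $O(\Delta^{2m}(\log\Delta)^{5m/2})$ entries, whatever the costs.

If $(B,x)$ serves $b$, then $F(b)=c_BB^{-1}(b-Ax)+cx$. Say that a list of affine functions $b\mapsto\pi b+\theta$ *covers* $F$ if at each feasible $b$ at least one of them equals $F(b)$. Every complete table gives a cover that is no larger. So does any list of affine formulas for the optimal solution, regardless of the rule that selects the formula for a given $b$. Our main result bounds all of these from below.

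**TABLE THEOREM 2:** Let $\Delta\ge m\ge2$ be integers, and put $\varepsilon_m=2^{\,8-\sqrt{\log m}}$. There are an integer matrix $A$ with $m$ rows and entries in $[-1,\Delta]$, containing an identity matrix, and a non-negative integer cost vector $c$, such that every cover of $F$ has at least

$$\Delta^{(2-\varepsilon_m)m}$$

members.

In words, the transient problems can require nearly the square of the steady-state bound. In particular, no exponent smaller than 2 can replace the 2 in $\Delta^{2m}$, or in $V^2$, for all $m$. The statement is asymptotic, since $\varepsilon_m<1$ only for $m>2^{64}$. The costs in the construction are not bounded by $\Delta$.

Three lemmas lead to Theorem 1. Order the solutions of (1) first by $cw$, then by $|w|$, and then lexicographically. This order is preserved by translation. Each feasible $b$ has a least solution, which we call *reduced*.

**LEMMA 2:** If $w$ is reduced, so is every integer vector $v$ with $0\le v\le w$. There is no integer $z\ne0$ with $Az=0$ and $|z_j|\le w_j$ for all $j$.

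*Proof:* If a solution $v'$ for $Av$ preceded $v$, then $w-v+v'$ would precede $w$. For the second statement, the positive and negative parts of $z$ would be distinct reduced solutions with the same right hand side. ∎

For a set $S$ of columns, form $S'$ by adding $m-\operatorname{rank}A_S$ columns so as to reach rank $m$. The added columns are chosen by a fixed greedy rule. Put

$$\sigma=\lfloor2m\lambda\rfloor,\qquad K=D\binom{\sigma}{m}^{1/2}.$$

The next lemma is a consequence of Theorem 3 of [1]. We include the short argument.

**LEMMA 3:** If $w$ is reduced and has support $S$, then $|S'|\le\sigma$, and some basis $B\subseteq S'$ satisfies

$$\prod_{j\notin B}(w_j+1)\le K.$$

*Proof:* Let $s=|S'|$. The case $s=m$ is trivial, so let $s>m$. Take the lattice of integer vectors in the kernel of $A_{S'}$, and divide coordinate $j$ by $w_j+1$. By Lemma 2, the resulting lattice $\Gamma$ has no non-zero point in $(-1,1)^s$.

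By Vaaler's theorem [11], every central section of this cube of dimension $s-m$ has volume at least $2^{s-m}$. Minkowski's theorem then gives $\det\Gamma\ge1$. The maximal minors of a basis of the integer kernel are, up to sign, the complementary maximal minors of $A_{S'}$ divided by their greatest common divisor. By the Cauchy–Binet formula,

$$1\le(\det\Gamma)^2\le\sum_{B\subseteq S'}\frac{(\det B)^2}{\prod_{j\notin B}(w_j+1)^2}.$$

Thus some basis $B$ has $\prod_{j\notin B}(w_j+1)\le D\binom sm^{1/2}$.

Every basis in $S'$ contains all the added columns, so $w_j\ge1$ on $S'\setminus B$. Hence $2^{s-m}\le D\,2^{s/2}$, which gives $s\le2m+2\log D=2m\lambda$. ∎

**LEMMA 4:** For a positive integer $\rho$, the polytope $\rho P$ contains at most $V\binom{\rho+m}{m}$ integer points.

*Proof:* Triangulate $P$ by simplices with integer vertices. Let one of them have vertices $p_0,\dots,p_m$ and volume $V'/m!$. If $\ell$ is an integer point of its $\rho$-fold dilate, then $(\ell,\rho)$ is a non-negative combination of the vectors $(p_i,1)$. There are at most $V'$ possibilities for the fractional parts of the coefficients. These determine the sum of the integer parts, which is at most $\rho$. The integer parts can therefore be chosen in at most $\binom{\rho+m}{m}$ ways. Sum over the simplices. ∎

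*Proof of Theorem 1:* Let $w$ be reduced, and take $B$ from Lemma 3. Define its *code* $v$ by

$$v_j=\lceil\log(w_j+1)\rceil\quad(j\notin B),\qquad v_j=\min\{w_j,1\}\quad(j\in B).$$

Off the basis, $v_j$ is the number of binary digits of $w_j$. The code has the same support as $w$, and $v\le w$. By Lemma 2 it is itself reduced, so it is determined by $Av$. Also

$$|v|\le\sigma+\log K\le\sigma+\log D+\sigma/2\le2\sigma .$$

We now build the table. For each $\ell$ that is a sum of at most $2\sigma$ columns, find the least solution $v(\ell)$ among those with $|v|\le2\sigma$. This takes $2\sigma$ rounds of recursion (2), with ties broken by our order. All states lie in $2\sigma P$, and every code occurs among the vectors $v(\ell)$.

Let $v=v(\ell)$ have support $S$ with $|S'|\le\sigma$. Consider each basis $B\subseteq S'$ for which

$$\prod_{j\in S\setminus B}2^{v_j-1}\le K.\tag{4}$$

List every entry $(B,x)$ such that $x$ has support $S\setminus B$ and $x_j$ has exactly $v_j$ binary digits on that set. The left side of (4) is the number of these entries.

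The code and basis of a reduced $w$ satisfy (4), because $2^{v_j-1}\le w_j$ on $S\setminus B$. Hence the table is complete. Using Lemma 4 and $\binom km\le(ek/m)^m$, its size is at most

$$V\binom{2\sigma+m}{m}\binom{\sigma}{m}K\le VD\,(5e\lambda)^m(2e\lambda)^{3m/2}\le VD\,(8\lambda)^{5m/2}.$$

Each round of the recursion examines $n$ columns per state. Together with the listing of the entries, this gives the stated time. ∎

For Theorem 2 we need problems with very many supports of optimal solutions, each of which requires very many corrections. We first allow large matrix entries, and remove them at the end.

A *design* consists of a non-negative integer matrix $A$, a non-negative integer cost vector $c$, integers $T_1,\dots,T_p\ge2$ called *moduli*, and $N$ distinct sets of columns called *marked sets*. It must have the following properties.

(i) The matrix has $p$ *value rows*, the $i$th with entries in $[0,T_i]$. Its other rows, the *count rows*, have entries 0 and 1 and number at most $2p$.

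(ii) Each marked set is divided into $p$ triples, one for each modulus. The three columns of a triple are affinely dependent.

(iii) Let $u$ be an integer vector whose support is a marked set, with $1\le u_j\le T_i/2$ on the $i$th triple for every $i$. Then $u$ is the unique optimal solution for the right hand side $Au$.

We call the vectors in (iii) *marked solutions*.

The *elementary design* with modulus $T$ has the columns $(1,0),(1,1),(1,T)$, with costs $0,1,0$, and one marked set. The right hand side fixes the multiplicity of the middle column modulo $T$. That multiplicity determines the other two, so (iii) holds.

The block diagonal sum of designs is a design. The lists of moduli are joined, and the numbers of marked sets are multiplied.

The following lemma is the central step. It uses the existing value rows a second time, to hold a label, and makes the costs force all columns of an optimal solution to carry the same label.

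**LEMMA 5:** Suppose a design has moduli $T_1,\dots,T_p$ and $N$ marked sets. Put $Q=\prod T_i$ and $R=\max T_i$. For every integer

$$T\ge78\,QR\sum_iT_i\tag{5}$$

there is a design with moduli $T_1,\dots,T_p,T$ and $NQ$ marked sets.

*Proof:* A *label* is an integer $p$-vector $\alpha$ with $0\le\alpha_i<T_i$. There are $Q$ labels. Put $\mu_1=1$ and $\mu_{i+1}=2T_i\mu_i$, and define

$$\langle\alpha,\beta\rangle=\sum_i\mu_i\alpha_i\beta_i,\qquad\kappa(\alpha)=1+\sum_i\mu_i\alpha_i .$$

By induction, $\sum_{k<i}(T_k-1)\mu_k\le\mu_i/2$. Considering the last coordinate in which two labels differ, we obtain

$$|\kappa(\beta)-\kappa(\alpha)|\le\sum_i\mu_i|\beta_i-\alpha_i|\le3\,|\kappa(\beta)-\kappa(\alpha)|.\tag{6}$$

In particular, $\kappa$ takes distinct values $\kappa_0<\dots<\kappa_{Q-1}$. If $\kappa(\alpha)=\kappa_r$, put

$$\varphi(\alpha)=26Rr,\qquad\gamma(\alpha)=13R\sum_{k<r}(\kappa_k+\kappa_{k+1}).$$

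Then

$$\gamma(\beta)-\gamma(\alpha)-\kappa(\alpha)\bigl(\varphi(\beta)-\varphi(\alpha)\bigr)\ge13R\,|\kappa(\beta)-\kappa(\alpha)|.\tag{7}$$

Indeed, if $\kappa(\beta)=\kappa_s$ with $s\ne r$, the left side equals

$$13R\sum_{\min(r,s)\le k<\max(r,s)}|\kappa_k+\kappa_{k+1}-2\kappa_r|,$$

and the summand containing $\kappa_s$ is at least $|\kappa_s-\kappa_r|$.

*The columns.* Append two count rows and one value row to the matrix. For any column $a$, let $\hat a$ denote its part in the $p$ old value rows. For a label $\beta$, let $\tilde\beta$ be the vector that has $\beta$ in the old value rows and zero in the old count rows. For each label $\beta$, the new matrix has the following columns, with a primary cost $f$ and an auxiliary weight $\omega$.

| Column | Old rows | New count rows | New value row | $f$ | $\omega$ |
|---|---|---|---|---|---|
| $a_j^\beta$, for each old $j$ | $a_j$ | $1,0$ | $\varphi(\beta)$ | $4\langle\beta,\hat a_j\rangle+\gamma(\beta)$ | $\varphi(\beta)$ |
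| $g_0^\beta$ | $\tilde\beta$ | $0,1$ | $0$ | $2\langle\beta,\beta\rangle$ | $0$ |
| $g_1^\beta$ | $\tilde\beta$ | $0,1$ | $1$ | $2\langle\beta,\beta\rangle+\kappa(\beta)$ | $1$ |
| $g_T^\beta$ | $\tilde\beta$ | $0,1$ | $T$ | $2\langle\beta,\beta\rangle$ | $0$ |

For every column, $\omega$ is congruent modulo $T$ to the entry in the new value row.

A new marked set is obtained from an old one and a label $\alpha$. It consists of the copies $a_j^\alpha$ of the old columns in the set, together with the triple $g_0^\alpha,g_1^\alpha,g_T^\alpha$. There are $NQ$ such sets. Property (i) holds because $\varphi<T$. Property (ii) holds because the copies of an old triple receive identical new entries, and because

$$(T-1)g_0^\alpha+g_T^\alpha=Tg_1^\alpha .$$

*The prices.* Fix a label $\alpha$. For a column $a$ with entries $a',a''$ in the new count rows, define

$$\bar f(a)=f(a)-4\langle\alpha,\hat a\rangle-\bigl(\gamma(\alpha)-\kappa(\alpha)\varphi(\alpha)\bigr)a'+2\langle\alpha,\alpha\rangle a''-\kappa(\alpha)\omega(a).\tag{8}$$

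This is zero on every column with label $\alpha$. We claim that it is positive on every other column.

Let $\beta\ne\alpha$, and put $\delta=|\kappa(\beta)-\kappa(\alpha)|>0$. The value $\bar f(a_j^\beta)$ is $4\langle\beta-\alpha,\hat a_j\rangle$ plus the left side of (7). The entries of $\hat a_j$ lie in $[0,R]$, so (6) and (7) give

$$\bar f(a_j^\beta)\ge-12R\delta+13R\delta>0.$$

Since labels are integer vectors, (6) also gives $\langle\beta-\alpha,\beta-\alpha\rangle\ge\delta$. Hence

$$\bar f(g_k^\beta)=2\langle\beta-\alpha,\beta-\alpha\rangle+\bigl(\kappa(\beta)-\kappa(\alpha)\bigr)\omega(g_k^\beta)\ge\delta>0.$$

*Optimality.* Let $u'$ be a new marked solution with label $\alpha$. Its multiplicities on the columns $a_j^\alpha$ form an old marked solution $u$, and $|u|\le\frac32\sum T_i$. By (5),

$$0\le\omega u'\le26R(Q-1)|u|+T/2<T.$$

Let $w'$ be any solution with the same right hand side. Then $\omega w'$ is non-negative and congruent to $\omega u'$ modulo $T$. Therefore $\omega w'\ge\omega u'$.

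The three middle terms on the right of (8) are linear in the column, so they contribute equally to $w'$ and $u'$. Since $\bar fu'=0$,

$$fw'-fu'=\bar fw'+\kappa(\alpha)(\omega w'-\omega u')\ge0.\tag{9}$$

Suppose that equality holds. Then $w'$ uses only the label $\alpha$, and $\omega w'=\omega u'$. By the first new count row, the columns $a_j^\alpha$ contribute $\varphi(\alpha)|u|$ to both weights. So $w'$ and $u'$ agree on $g_1^\alpha$. The new value row shows that they agree on $g_T^\alpha$, and the second new count row shows that they agree on $g_0^\alpha$. By the old rows, the multiplicities $w$ of $w'$ on the columns $a_j^\alpha$ satisfy $Aw=Au$. Hence either $w'=u'$ or $cw>cu$.

Choose an integer $M$ larger than the cost of every old marked solution. Give $a_j^\beta$ the cost $Mf(a_j^\beta)+c_j$, and give $g_k^\beta$ the cost $Mf(g_k^\beta)$. If (9) is strict, its left side is at least 1, and $w'$ costs more than $u'$ because $c\ge0$. If (9) is an equality and $w'\ne u'$, then $w'$ costs more by the preceding paragraph. This proves (iii). ∎

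When $T$ is not much larger than $Q$, Lemma 5 roughly squares the product of the moduli while hardly changing its ratio to the number of marked sets. Repetition brings these two quantities together on a logarithmic scale. The next lemma shows that a cover must be about as large as their product.

**LEMMA 6:** The costs of a design can be changed, preserving (i)–(iii), so that any list of affine functions covering $F$ at the right hand sides of all marked solutions has at least

$$N\,(11p)^{-3p}\prod_i\lfloor T_i/2\rfloor$$

members.

*Proof:* Consider each set of marked solutions on whose affine hull $A$ is not injective. For each, fix a vector $z\ne0$ parallel to that hull with $Az=0$. There are finitely many such $z$. Choose a non-negative integer vector $c^0$ orthogonal to none of them, and replace $c$ by $Mc+c^0$. For a large integer $M$, property (iii) is preserved, and the new cost vector is orthogonal to none of the $z$.

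Let $\psi(b)=\pi b+\theta$, and let $U$ be the set of marked solutions with $\psi(Au)=cu$. Every vector $z$ parallel to the affine hull of $U$ satisfies $cz=\pi Az$. By the choice of costs, $A$ is injective on this hull. The hull therefore has dimension at most $3p$.

The hull is spanned by at most $3p+1$ marked solutions. So all supports in $U$ lie within a set of at most $3p(3p+1)$ columns, and the number of marked sets occurring in $U$ is at most

$$\binom{3p(3p+1)}{3p}\le(11p)^{3p}.$$

Fix one marked set, and let $U'$ be the part of $U$ with that support. Put $\tau_i=\lfloor T_i/2\rfloor$. Number the triples so that $\tau_1\ge\dots\ge\tau_p$, and set $\tau_{p+1}=1$.

Let $Z_i$ be the space of vectors that are parallel to the affine hull of $U'$ and vanish on triples $i+1,\dots,p$. Put $k_i=\dim Z_i$, with $k_0=0$. By (ii), the first $i$ triples have rank at most $2i$. As $A$ is injective on $Z_i$, we have $k_i\le2i$.

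Choose a member of $U'$ one triple at a time, beginning with the last. Once triples $i+1,\dots,p$ are fixed, the values on triple $i$ lie in an affine space of dimension $k_i-k_{i-1}$. Such a space contains at most $\tau_i^{k_i-k_{i-1}}$ points of $\{1,\dots,\tau_i\}^3$. The number of members of $U'$ is therefore at most

$$\prod_i\tau_i^{k_i-k_{i-1}}=\prod_i(\tau_i/\tau_{i+1})^{k_i}\le\prod_i(\tau_i/\tau_{i+1})^{2i}=\prod_i\tau_i^2 .$$

Thus one affine function accounts for at most $(11p)^{3p}\prod\tau_i^2$ marked solutions. There are $N\prod\tau_i^3$ in all. ∎

The large entries are removed by the familiar device of digits and carries; compare [8].

**LEMMA 7:** Suppose a design has moduli $T_i=\Delta^{r_i}$ with positive integers $r_i$, and let $m\ge2p+\sum r_i$. There is a problem (1) with $m$ rows, entries in $[-1,\Delta]$, an identity submatrix and non-negative costs, with the following property. Any cover of its value function yields a list, no longer than the cover, that covers the design's value function at all marked right hand sides.

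*Proof:* Replace value row $i$ by $r_i$ digit rows, writing each entry as $\sum_{k<r_i}d_k\Delta^k$ with integers $0\le d_k\le\Delta$. Call the resulting matrix $\tilde A$. For each two consecutive digit rows of the same value row, add a *carry column* of cost zero. It has $\Delta$ in the lower digit and $-1$ in the higher. Let $E$ be the matrix of carry columns, and let $\Phi$ be the linear map that recombines the digits. Then $\Phi\tilde A=A$, and the columns of $E$ form a basis of the kernel of $\Phi$.

Add zero rows until there are $m$ rows. Then add the $m$ unit columns, each at a cost exceeding that of every marked solution. We consider only right hand sides that vanish on the added rows, and restrict all affine functions to this subspace.

For a marked solution $u$ and a non-negative integer vector $t$, the optimal value at $\tilde Au+Et$ is $cu$. Indeed, $(u,t)$ has this cost. A solution that uses an added unit column costs more, and any other solution maps under $\Phi$ to a solution for $Au$.

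Fix $u$ and a finite cover. If a member $\psi$ of the cover makes $\psi(\tilde Au+Et)$ non-constant in $t$, then it gives the value $cu$ only on a hyperplane of vectors $t$. Finitely many hyperplanes cannot contain all non-negative integer vectors. Hence some $\psi$ is constant in $t$ and has the value $cu$. Its linear part vanishes on the kernel of $\Phi$, so $\psi=\psi'\circ\Phi$ with $\psi'$ affine and $\psi'(Au)=cu$. These functions $\psi'$ form the required list. ∎

*Proof of Theorem 2:* If $\sqrt{\log m}\le7$, then $\varepsilon_m\ge2$ and there is nothing to prove. Otherwise put

$$q=\lfloor\sqrt{\log m}\rfloor-2\ge5,\qquad d=2^q .$$

Then $\Delta\ge m\ge2^{(q+2)^2}\ge156d$.

Let $\mathcal D_0$ be the elementary design with modulus $\Delta$. For $h=1,\dots,q$, form the sum of $d$ copies of $\mathcal D_{h-1}$, and apply Lemma 5 to this sum with $T=QR^3$. Call the result $\mathcal D_h$.

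To check (5), suppose inductively that the moduli of $\mathcal D_{h-1}$ add up to at most twice its largest modulus $R$. Then the moduli of the $d$ copies add up to at most $2dR$, and (5) follows from $R\ge156d$. Since $2dR\le T$, the inductive hypothesis passes to $\mathcal D_h$.

For $\mathcal D_h$, write $\Delta^{t_h}$ for the largest modulus, $\Delta^{L_h}$ for the product of the moduli, $\Delta^{J_h}$ for the number of marked sets, and $p_h$ for the number of moduli. Then $t_0=L_0=p_0=1$ and $J_0=0$. Moreover,

$$L_h=2dL_{h-1}+3t_{h-1},\qquad J_h=dJ_{h-1}+dL_{h-1},\qquad p_h=dp_{h-1}+1.$$

Since $t_{h-1}\le L_{h-1}$, we have $(2d)^h\le L_h\le(4d)^h$. Also

$$L_h-J_h=d(L_{h-1}-J_{h-1})+3t_{h-1}.$$

The ratio $\eta_h=(L_h-J_h)/L_h$ therefore satisfies $0\le\eta_h\le\eta_{h-1}/2+3/(2d)$. It follows that

$$\eta_q\le2^{-q}+\frac3d=\frac4d,\qquad p_q\le2d^q\le\frac{2L_q}{d}.\tag{10}$$

Put $m_1=L_q+2p_q$. Then $m_1\le2(4d)^q=2^{q^2+2q+1}\le m/d$. Take the sum of $\lfloor m/m_1\rfloor$ copies of $\mathcal D_q$, and denote its parameters by $L,J,p$. We have $m-m/d\le L+2p\le m$. By (10),

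$$p\le\frac{2m}{d},\qquad L\ge m-\frac{5m}{d},\qquad J\ge L-\frac{4m}{d}.$$

Apply Lemma 6 and then Lemma 7 to this design. We have $\lfloor T_i/2\rfloor\ge T_i/3$, $3\le\Delta$, and $11p\le m\le\Delta$. So every cover for the resulting problem has at least

$$\Delta^{J+L}\,3^{-p}(11p)^{-3p}\ge\Delta^{J+L-4p}\ge\Delta^{(2-22/d)m}$$

members. Finally, $d>2^{\sqrt{\log m}-3}$ gives $22/d<\varepsilon_m$. ∎

## SHADOW PRICES FOR TRANSIENT PROBLEMS

In [9] the optimal value is written as $F(b)=\pi b+C(b)$, where $\pi$ is the price vector of an optimal linear programming basis and $C(b)$ is the relative cost of a correction. In the steady state of a basis $B$, the term $C(b)$ takes at most $|\det B|$ values.

Theorem 1 gives a representation of the same form for every feasible $b$, with prices $c_BB^{-1}$ taken from bases that need not be optimal. Its proof uses at most

$$V\binom{2\sigma+m}{m}\binom{\sigma}{m}\le V(9\lambda)^{2m}$$

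bases. For fixed $m$, and with $D\le V$, the number of price vectors thus exceeds the steady-state bound $V$ only by a power of $\log V$. The square appears when prices and constants are counted together, and Theorem 2 shows that no choice of prices avoids it.

If one keeps to the prices of optimal bases, the table can be far larger.

**TABLE THEOREM 3:** For all integers $m,\Delta\ge2$ there is a problem (1) with exactly one optimal basis for which $C(b)$ takes at least

$$\Delta^{\lfloor m^2/4\rfloor}\,m^{-m/2}$$

distinct values. Any complete table that uses only optimal bases has at least this many entries.

*Proof:* Put $k=\lfloor m/2\rfloor$, $r=m-k$ and $M=\Delta^r$. Denote the unit vectors by $e_1,\dots,e_k,f_0,\dots,f_{r-1}$. Take the $m$ columns

$$e_j\ \ (1\le j\le k),\qquad\Delta f_i-f_{i+1}\ \ (0\le i<r-1),\qquad\Delta f_{r-1}$$

at cost zero. Add the columns $e_j+f_0$ at cost $M^{j-1}$, for $j=1,\dots,k$.

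The columns of cost zero form a basis whose cone contains every unit vector, and hence every column. The linear programming value is therefore zero at each feasible right hand side. Applying this to the sum of the columns of an optimal basis shows that all those columns have cost zero. So the optimal basis is unique, $\pi=0$, and $C=F$.

Let $u$ be a non-negative integer $k$-vector with $|u|<M$, and put $b=\sum u_j(e_j+f_0)$. In any solution for $b$, let $x_j$ be the multiplicity of $e_j+f_0$. The rows $e_j$ give $x\le u$. The linear function with $e_j\mapsto0$ and $f_i\mapsto\Delta^i$ gives $|x|\equiv|u|\pmod M$. Hence $x=u$, and

$$C(b)=\sum_ju_jM^{j-1}.$$

These values are distinct, and their number is

$$\binom{M-1+k}{k}\ge(M/k)^k\ge\Delta^{rk}m^{-m/2}.$$

Since $rk=\lfloor m^2/4\rfloor$, and each entry with the optimal basis yields a single value of $C$, the theorem follows. ∎

Together with the bound from [5], this shows that the worst-case exponent of $\Delta$ is of order $m^2$ when only optimal bases are allowed. By Theorems 1 and 2, it is asymptotic to $2m$ when all bases are allowed.

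Two questions remain open here. The first is the exact exponent for a given small $m$, which the slowly decreasing error $\varepsilon_m$ does not settle. The second is whether the square persists when the costs, as well as the matrix entries, are bounded by $\Delta$.
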